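# How narrow can the boundary region of combined gamma kernel estimators be? A sharp threshold and stable limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified gamma kernel with bandwidth $h$ has a special shape on the boundary region $[0,2h)$. In their computations with multiple combined gamma kernels, Somé et al. shrink this region almost to a point. We ask how narrow it can be. Take the region $[0,\kappa h)$ and a smooth density on $[0,\infty)^d$ that does not vanish on the faces. The mean integrated squared error is finite if and only if $\kappa>1/2$. The integrated squared error itself keeps its classical behaviour if and only if $\kappa\ge (d+1)/(2d+4)$. Below this threshold we obtain its exact order, the best attainable rate and stable limit laws. Without a boundary region, a polynomial rate is possible with one or two modified components, and only a logarithmic rate with three or more. With Bayesian adaptive bandwidths, the error then diverges as soon as $d\ge4$.

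## 1. Introduction

Gamma kernels are a common tool for smoothing nonnegative data; see Chen [2] and Hirukawa and Sakudo [6] for the univariate case and Bouezmarni and Rombouts [3] for product kernels. Chen's modified kernel has shape $x/h$, which removes the first derivative from the bias. This kernel is unbounded when $x<h$, so Chen replaces the shape by $1+(x/2h)^2$ on $[0,2h)$. Somé et al. [1] combine standard and modified kernels across coordinates. In their numerical work the boundary region is reduced to a length of order $10^{-8}$, and the modified kernel does poorly on exponential margins. How much of the boundary region is really needed?

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed with density $f$ on $[0,\infty)^d$, and write $g_t(v)=v^{t-1}e^{-v}/\Gamma(t)$. For a fixed $\kappa\in[0,2]$, put

$$\rho_\kappa(t)=\begin{cases}1+t^2/4,&0\le t<\kappa,\\ t,&t\ge\kappa.\end{cases}\tag{1}$$

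Fix $1\le\ell\le d$. The coordinates $j\le\ell$ are modified, with $\rho_j=\rho_\kappa$. The others are standard, with $\rho_j(t)=1+t$. The multiple combined gamma kernel estimator is

$$\widehat f_n=\frac1n\sum_{i=1}^n\xi_{\mathbf X_i},\qquad \xi_{\mathbf y}(\mathbf x)=\prod_{j=1}^d\frac1{h_j}\,g_{\rho_j(x_j/h_j)}\!\left(\frac{y_j}{h_j}\right).\tag{2}$$

The definition in [1] is the case $\kappa=2$. As we read the description of the computations there, they correspond to $\kappa<10^{-6}$, which we model by $\kappa=0$.

The boundary behaviour of these kernels has been examined by Zhang [4]. Malec and Schienle [5] add a tuning parameter to the boundary shape. Bertin and Klutchnikoff [7], for beta kernels, and Ouimet [8], for the standard gamma kernel, show that the boundary prevents minimaxity under $L^p$ loss when $p\ge4$. These analyses are based on moments of the error. For narrow regions the mean squared $L^2$ error is infinite, and we know of no earlier results in that case.

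The purpose of this paper is to determine the integrated squared error (ISE) of (2) in probability. For the interior of the orthant we use the expansion of Hall [9]. For the faces we use the description of stable laws through extreme observations, as in LePage et al. [10]. Section 2 gives the threshold, the rates and the limit laws. Section 3 treats Bayesian adaptive bandwidths. Section 4 illustrates the results on two scenarios of [1], and Section 5 concludes. Proofs are in the Appendix.

## 2. Properties of combined gamma kernel estimators with a narrow boundary region

Let $\|\cdot\|$ be the norm of $L^2([0,\infty)^d)$ and $\mathrm{ISE}=\|\widehat f_n-f\|^2$. Put

$$\bar h=\max_{j\le d}h_j,\qquad u=\max_{k\le\ell}h_k,\qquad H=\prod_{j=1}^dh_j^{1/2}.$$

We write $W_n\gtrsim_P r_n$ if $r_n/W_n=O_P(1)$, and $W_n\asymp_P r_n$ if also $W_n=O_P(r_n)$. We use the following assumptions.

**(a1)** $f\in\mathscr C^2([0,\infty)^d)$, and $f$ and its partial derivatives of order at most two are bounded in absolute value by $C\prod_j(1+x_j)^{-3}$.

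**(a2)** For each $k\le\ell$, the $k$th marginal density satisfies $f_k(0)>0$.

**(a3)** The bandwidths are deterministic and $\bar h\to0$. If $\kappa>0$, then $u=O(n^{-\delta})$ for some $\delta>0$.

**Proposition 1.** *Under (a1) and (a2), for every $n$ and every $\mathbf h$, $\mathbb E\,\mathrm{ISE}<\infty$ if and only if $\kappa>1/2$.*

Set $q=3$ if $\kappa=0$ and $q=1$ otherwise. Define

$$V_n=\frac1{nH},\qquad a_n=\frac{u^{3/2}(nu)^{-2\kappa}}{H\log^qn},\qquad b_n=\frac{u\,(nu)^{-2\kappa}}{\log n}.\tag{3}$$

Here $V_n$ is the usual order of the variance. The term $a_n$ comes from the spike produced by an observation at distance about $1/n$ from a face. The term $b_n$ comes from the hole left because no observation is much closer.

**Proposition 2.** *Let $0\le\kappa<1/2$. Under (a1)–(a3),*

$$\mathrm{ISE}\asymp_P R_n:=\bar h^2+V_n+a_n+b_n .$$

The classical approximation of the error is

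$$\mathrm{AMISE}=\Big\|\sum_jh_jD_jf\Big\|^2+\nu V_n,\qquad D_j=\tfrac12x_j\partial_j^2+1_{\{j>\ell\}}\partial_j,\qquad \nu=\mathbb E\prod_j(4\pi X_{1j})^{-1/2}.$$

The next proposition answers our question.

**Proposition 3.** *Assume (a1) and (a2), and let $\kappa_d=(d+1)/(2d+4)$.*

*(i) If $\kappa\ge\kappa_d$ and $h_j\asymp n^{-2/(d+4)}$ for all $j$, then $\mathrm{ISE}/\mathrm{AMISE}\to1$ in probability.*

*(ii) If $\kappa<\kappa_d$, define*

$$r_n=\begin{cases}\Big\{n^{1-\ell(1-2\kappa)/(3-4\kappa)}(\log n)^{q\ell/(3-4\kappa)}\Big\}^{-4/(d-\ell+4)},&\ell<3-4\kappa,\\[4pt] \big\{n^{2\kappa}(\log n)^q\big\}^{-4/(d+1+4\kappa)},&\ell\ge3-4\kappa,\end{cases}\tag{4}$$

*with two exceptions when $\kappa=0$: $r_n=n^{-2/3}(\log n)^{-1/3}$ if $d=\ell=1$, and $r_n=(\log n)^{-7/3}$ if $d=\ell=4$. Then $\mathrm{ISE}\gtrsim_Pr_n$ for every deterministic sequence $\mathbf h\to0$, and $\mathrm{ISE}\asymp_Pr_n$ for a suitable one. Moreover, $n^{4/(d+4)}r_n\to\infty$.*

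The threshold does not depend on $\ell$. It equals $1/3$ for $d=1$ and increases to $1/2$ with $d$. For $\kappa_d\le\kappa\le1/2$, the classical formula describes the error correctly although the error has infinite mean. Table 1 gives the rates for $\kappa=0$.

**Table 1.** Best attainable order of the ISE without a boundary region.

| Case | Order |
|---|---|
| $d=\ell=1$ | $n^{-2/3}(\log n)^{-1/3}$ |
| $\ell=1$, $d\ge2$ | $(n^{2/3}\log n)^{-4/(d+3)}$ |
| $\ell=2$ | $(n^{1/3}\log^2n)^{-4/(d+2)}$ |
| $\ell\ge3$, $(d,\ell)\ne(4,4)$ | $(\log n)^{-12/(d+1)}$ |
| $d=\ell=4$ | $(\log n)^{-7/3}$ |

To state the limit laws, let $\gamma=1/(2-2\kappa)$, $c_0=1/4$, $c_\kappa=1/\{2\Gamma(\kappa)^2\}$ for $\kappa>0$, and

$$a_n^*=c_\kappa\frac{u^{3/2}(nu)^{-2\kappa}}{H\log^q(nu)}.$$

**Proposition 4.** *Let $0\le\kappa<1/2$. Assume (a1)–(a3) and $h_1=\dots=h_\ell=u$.*

*(i) If $d\ge2$ and $\bar h^2+V_n+b_n=o(a_n)$, then $\mathrm{ISE}/a_n^*$ converges in law to the positive stable variable $S$ given by*

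$$\mathbb Ee^{-\lambda S}=\exp\{-\Gamma(1-\gamma)\sigma\lambda^\gamma\},\qquad \sigma=\sum_{k\le\ell}\int_{\{x_k=0\}}f(\mathbf x)\prod_{j\ne k}(4\pi x_j)^{-\gamma/2}\,dx_j .$$

*For $\kappa=0$, this is the Lévy law of $\pi\sigma^2/(2N^2)$, with $N$ standard normal.*

*(ii) If $d=1$, $\kappa=0$ and $u^2+V_n=o(b_n)$, then $2u^{-1}\log(nu)\,\mathrm{ISE}\to f(0)^2$ in probability.*

*(iii) If $d=1$, $\kappa>0$ and $u^2+V_n=o(a_n)$, then $\mathrm{ISE}/a_n^*$ converges in law to $Z^2$, where $Z$ is the centred stable variable of index $1/(1-\kappa)$ given by*

$$\log\mathbb Ee^{i\lambda Z}=f(0)\int_0^\infty\big(e^{i\lambda s^{\kappa-1}}-1-i\lambda s^{\kappa-1}\big)\,ds .$$

## 3. Bayesian adaptive bandwidths without a boundary region

When $\kappa=0$, every observation lies in the interior region. For inverse gamma priors with shape $\alpha$ and fixed scales $\beta_m>0$, the nonparametric selector of [1, Proposition 3], combined with that of [12] for the standard coordinates, is

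$$\widehat h_{im}=\frac1{\alpha-1/2}\sum_{j\ne i}\omega_{ij}C_{ijm},\qquad \omega_{ij}\propto\prod_{k\le\ell}X_{jk}^{-1}\prod_{m=1}^dC_{ijm}^{-\alpha-1/2}.\tag{5}$$

Here $\sum_{j\ne i}\omega_{ij}=1$ and $C_{ijm}=X_{im}\log(X_{im}/X_{jm})+X_{jm}-X_{im}+\beta_m\ge\beta_m$. Let $\widehat f_n^B$ be the estimator (2) with the bandwidth vector $\widehat{\mathbf h}_i$ in its $i$th term.

**Proposition 5.** *Assume (a1) and (a2). Let $\kappa=0$ and $\alpha=n^\theta$ with $0<\theta<1$. Then*

$$\|\widehat f_n^B-f\|^2\gtrsim_P\frac1{\alpha\log n}\quad\text{if }d=1,\qquad\qquad \|\widehat f_n^B-f\|^2\gtrsim_P\frac{\alpha^{(d-3)/2}}{\log^3n}\quad\text{if }d\ge2 .$$

The choice in [1] is $\theta=2/5$. The lower bounds are then $n^{-2/5}/\log n$, $n^{-1/5}/\log^3n$ and $1/\log^3n$ for $d=1,2,3$. For $d\ge4$ and any $\theta$, one modified coordinate is enough to make the ISE tend to infinity in probability.

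## 4. Illustrative examples

Let $d=1$. Integration by parts gives the identity behind Chen's comparison of the two kernels [2]:

$$\|f'+xf''/2\|^2=\|xf''/2\|^2+\|f'\|^2/2 .$$

The standard estimator satisfies $\mathrm{ISE}/\mathrm{AMISE}\to1$, by (10) and (14) below with $\ell=0$. Compare the two estimators at their AMISE-optimal bandwidths. By Proposition 3, under (a1) and (a2), the modified kernel is asymptotically better if $\kappa\ge1/3$, and is worse by a power of $n$ if $\kappa<1/3$.

For Scenario A of [1], $f(x)=2e^{-2x}$, the two bias constants are $5/2$ and $1/2$. The ISE ratio of the standard to the modified estimator therefore tends to $5^{1/5}$ in the first case and to $0$ in the second. The simulations of [1] favour the standard kernel, in agreement with the second case.

For Scenario E, $f(\mathbf x)=4e^{-2x_1-2x_2}$, take $\kappa=0$ and $h_1=h_2=n^{-2/5}$. Proposition 4(i) gives

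$$n^{1/5}(\log n)^3\,\mathrm{ISE}\ \Longrightarrow\ \frac{125}{108}\sqrt{2\pi}\,\Gamma(3/4)^2\,\frac{\ell^2}{N^2},\qquad\ell=1,2,$$

whereas the pure standard estimator has an ISE of order $n^{-3/5}$. The resulting ranking (standard, combined, modified) is the one reported in [1]. These comparisons are qualitative, since the sample sizes there are moderate.

## 5. Concluding remarks

The boundary region can be shortened from $2h$ to $(d+1)h/(2d+4)$ at no first-order cost in probability, and no further. A length above $h/2$ keeps the mean error finite in every dimension. Removing the region is not a harmless numerical device, even though a tiny region would contain no data: the shape of the kernel is governed by the evaluation point, not by the observation.

We have treated the nonparametric estimator only, and (a2) excludes densities that vanish on a modified face. For Bayesian bandwidths we prove lower bounds but no matching upper bounds.

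## Appendix: Proofs of propositions

Positive constants $c,C$ do not depend on $n$, nor on $\mathbf h$ when $\bar h\le1$. We pass freely to subsequences when proving tightness.

**Kernel estimates.** Put

$$\Psi_j(v)=\int_0^\infty g_{\rho_j(t)}(v)^2\,dt,\qquad m_j(v)=\int_0^\infty g_{\rho_j(t)}(v)\,dt,$$

and omit the index when $j\le\ell$. For $v\ge1$, the function $t\mapsto g_{1+t}(v)$ is log-concave with maximum $O(v^{-1/2})$. Hence its integral differs from the Poisson sum $1$ by $O(v^{-1/2})$. The integral of its square differs from $e^{-2v}I_0(2v)\sim(4\pi v)^{-1/2}$ by $O(v^{-1})$. Shapes in $(0,2]$ contribute exponentially small amounts. For $v\le1$, we have $g_{1+t}(v)\le1/\Gamma(1+t)$. Thus

$$\Psi_j(v)\sim(4\pi v)^{-1/2}\ \ (v\to\infty);\qquad \Psi_j(v)\le Cv^{-1/2},\ \ m_j(v)\le C\quad\text{if }v\ge1\text{ or }j>\ell.\tag{6}$$

As $v\to0$, $\Psi(v)=O(1)+v^{-2}e^{-2v}\int_\kappa^\infty v^{2t}\Gamma(t)^{-2}dt$. This is bounded if $\kappa\ge1$. If $\kappa<1$, Watson's lemma, with $1/\Gamma(t)\sim t$ at $0$, gives

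$$\Psi(v)\sim c_\kappa v^{2\kappa-2}\log^{-q}(1/v).\tag{7}$$

Since $\int_0^vg_r\le v^r/\Gamma(1+r)$, we also have $\int_0^1m<\infty$ and, for $\kappa<1$ and $0<v\le1$,

$$\int_0^\infty\Big(\int_0^vg_{\rho_\kappa(t)}\Big)^2dt\le\frac{Cv^{2\kappa}}{\log(e/v)}.\tag{8}$$

Finally, with $\phi_j(y)=h_j^{-1/2}\Psi_j(y/h_j)$ and $Y(\mathbf y)=\prod_j\phi_j(y_j)$,

$$\|\xi_{\mathbf y}\|^2=Y(\mathbf y)/H,\qquad\|\xi_{\mathbf y}\|_1=\prod_jm_j(y_j/h_j).\tag{9}$$

By (6), $\phi_j(y)\to(4\pi y)^{-1/2}$ as $h_j\to0$. Also $\phi_j(y)\le Cy^{-1/2}$, unless $j\le\ell$ and $y<h_j$.

**Bias estimates.** Let $P_j$ replace $x_j$ by a gamma variable $\eta$ with shape $\rho_j(x_j/h_j)$ and scale $h_j$, and take the expectation. Then $\mu:=\mathbb E\widehat f_n=P_1\cdots P_df$. Since $t\le\rho_j(t)\le t+1$,

$$0\le\mathbb E\eta-x_j\le h_j,\qquad\mathbb E(\eta-x_j)^4\le Ch_j^2(x_j+h_j)^2,\qquad\mathbb P(\eta\le x_j/2)\le e^{-cx_j/h_j}.$$

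Thus $P_j(1+x_j)^{-r}\le C(1+x_j)^{-r}$ for $r=2,3$. Taylor's formula, split on the event $\{\eta\le x_j/2\}$, gives $|(P_j-I)f|\le Ch_j\prod_i(1+x_i)^{-2}$. It also gives $h_j^{-1}(P_j-I)f\to D_jf$ locally uniformly in the open orthant. Write $\mu-f=\sum_jP_1\cdots P_{j-1}(P_j-I)f$. Dominated convergence yields

$$\Big\|\mu-f-\sum_jh_jD_jf\Big\|=o(\bar h).\tag{10}$$

Let $D=\sum_jw_jD_j$, with $w_j\ge0$ not all zero. We claim that $Df\not\equiv0$. If $w_j=0$ for all $j>\ell$, then $\int Df=\frac12\sum_{k\le\ell}w_kf_k(0)>0$. Otherwise take $j>\ell$ with $w_j>0$. For small $\varepsilon>0$, the function $G=f-\varepsilon/(1+x_j)$ attains a positive maximum on the closed orthant. At that point $DG\le0$, also when the point is on the boundary. Since $DG=Df+\varepsilon w_j(1+x_j)^{-3}$, we get $Df<0$ there, which proves the claim. By compactness, $\|\mu-f\|\asymp\bar h$.

Now let $\mathbf h/\bar h\to\mathbf w$. Choose a continuous $\varphi$, compactly supported in the open orthant, with $\langle Df,\varphi\rangle>0$. For large $n$, only shapes above $1$ occur on its support, so $\langle\xi_{\mathbf y},\varphi\rangle$ is uniformly bounded by (6). Hence $\langle\widehat f_n-f,\varphi\rangle=\bar h\{\langle Df,\varphi\rangle+o(1)\}+O_P(n^{-1/2})$. Therefore

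$$\mathrm{ISE}\gtrsim_P\bar h^2\quad\text{whenever }\bar h\to0\text{ and }n\bar h^2\to\infty.\tag{11}$$

**Proof of Proposition 1.** Since $\mu\in L^2$, the mean error is finite if and only if $\mathbb EY(\mathbf X_1)<\infty$. By (a1), (a2) and (6), this holds if and only if $\int_0^1\Psi<\infty$. By (7), that means $\kappa>1/2$. ∎

**Proof of Proposition 2.** We have $H\le u^{1/2}$. Hence $b_n\le a_n$ if $\kappa>0$, and both $a_n/V_n$ and $b_n/V_n$ are at most $u^{3/2-2\kappa}n^{1-2\kappa}$. Consequently,

$$a_n+b_n\le2n^{-1/8}V_n\ \text{ if }u\le n^{-3/4},\qquad a_n^*\asymp a_n\ \text{ if }u>n^{-3/4}.\tag{12}$$

For a set $F$, put $\mu_F=\mathbb E[\xi_{\mathbf X_1}1_F(\mathbf X_1)]$ and $\Delta_F=n^{-1}\sum_i\xi_{\mathbf X_i}1_F(\mathbf X_i)-\mu_F$. Writing $Y$ for $Y(\mathbf X_1)$, we get from (9)

$$\mathbb E\|\Delta_F\|^2\le V_n\,\mathbb E[Y;F].\tag{13}$$

For $J\subset\{1,\dots,\ell\}$, let $\Omega_J$ be the set of $\mathbf y$ such that $\{k\le\ell:y_k<h_k\}=J$. Then $\widehat f_n-f=\mu-f+\sum_J\Delta_{\Omega_J}$.

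*Step 1: the interior.* We show that

$$\|\mu-f+\Delta_{\Omega_\emptyset}\|^2=\{1+o_P(1)\}\big(\|\mu-f\|^2+\nu V_n\big).\tag{14}$$

Let $\zeta_i=\xi_{\mathbf X_i}1_{\Omega_\emptyset}(\mathbf X_i)-\mu_{\Omega_\emptyset}$, with covariance operator $\Sigma$. On $\Omega_\emptyset$ we have $\|\xi_{\mathbf y}\|_1\le C$, so $\langle\xi_{\mathbf y},\varphi\rangle^2\le C\int\xi_{\mathbf y}\varphi^2$ for $\varphi\in L^2$. Since $\mu\le\|f\|_\infty$, this gives $\|\Sigma\|\le C$. Also $\operatorname{tr}\Sigma\le C/H$.

It follows that $n^{-2}\sum_{i\ne i'}\langle\zeta_i,\zeta_{i'}\rangle$ has second moment at most $2n^{-2}\operatorname{tr}\Sigma^2\le CHV_n^2$. Likewise, $\langle\mu-f,\Delta_{\Omega_\emptyset}\rangle$ has second moment at most $CHV_n\|\mu-f\|^2$. Both terms are negligible, since $H\to0$.

Finally, $Y1_{\Omega_\emptyset}\to\prod_j(4\pi X_{1j})^{-1/2}$ in $L^1$ by dominated convergence, and $\|\mu_{\Omega_\emptyset}\|\le C$. The law of large numbers gives $n^{-2}\sum_i\|\zeta_i\|^2=\{\nu+o_P(1)\}V_n$. This proves (14).

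*Step 2: the corners.* For $|J|\ge2$, we show that

$$\|\Delta_{\Omega_J}\|^2=o_P(a_n+V_n)+O_P(u^2)1_{\{\kappa=0\}}.\tag{15}$$

Put $A=n^2Ha_n$ and $B=n+A$. Then $a_n+V_n=B/(n^2H)$ and $A^\gamma=nu^{1-\gamma/2}\log^{-q\gamma}n$. Split $\Omega_J$ into $F'=\Omega_J\cap\{Y\le B\}$ and its complement $F''$ in $\Omega_J$. Let

$$\varepsilon_n=n\,\mathbb E[\min(Y/B,1);\Omega_J].$$

With probability at least $1-\varepsilon_n$, no observation falls in $F''$. By (13), $\mathbb E\|\Delta_{F'}\|^2\le\varepsilon_n(a_n+V_n)$. It remains to show that $\varepsilon_n\to0$ and to bound $\mu_{F''}$.

Suppose that $\kappa>0$, and take $1/2\le p<\gamma$. By (7), $\int_0^{h_k}\phi_k^p\le Ch_k^{1-p/2}$, so $\mathbb E[Y^p;\Omega_J]\le Cu^{2-p}$. Since $A\le B\le2n^2$,

$$n\,\mathbb E[(Y/B)^p;\Omega_J]\le Cn^{2(\gamma-p)}u^{1/2}\log n .$$

By (a3), this tends to zero when $p$ is close to $\gamma$. Hence $\varepsilon_n\to0$. Minkowski's inequality gives

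$$\|\mu_{F''}\|\le(B/H)^{1/2}\,\mathbb E[(Y/B)^p;\Omega_J]=o\{(a_n+V_n)^{1/2}\}.$$

Suppose that $\kappa=0$. We use a product-tail bound of a familiar type (compare [11]). Let $\Phi(z)=z^{1/2}\log^{3/2}(e+z)$. For a function $U\ge1$ on a finite measure space, put $[U]=\sup_{z\ge1}\Phi(z)\,|\{U\ge z\}|$. Then $\int U^{1/2}\le C[U]$. On a product space,

$$[U_1U_2]\le C[U_1][U_2].$$

To see this, split $\{U_1U_2\ge z\}$ according as $U_1\le\sqrt z$, $U_2\le\sqrt z$, or neither. Then use $\Phi(z/U)\ge cU^{-1/2}\Phi(z)$ for $1\le U\le\sqrt z$, and $\Phi(\sqrt z)^2\ge c\Phi(z)$.

For $k\in J$, take $U_k=\max(1,\phi_k)$ on $(0,h_k)$, with Lebesgue measure. By (7), $|\{U_k\ge z\}|\le Ch_k/\Phi\{\max(1,h_k^{1/2}z)\}$. Since $\Phi(zz')\le C\Phi(z)\Phi(z')$,

$$[U_k]\le Ch_k\Phi(h_k^{-1/2})\le Ch_k^{2/3}.$$

For $j\notin J$, take $U_j=\max(1,Cy^{-1/2})$ with the measure $(1+y)^{-3}dy$, so that $[U_j]\le C$. By (a1), it follows that $\mathbb P(\Omega_J,\,Y\ge z)\le Cu^{4/3}/\Phi(z)$ for $z\ge1$. Also $\mathbb P(\Omega_J)\le Cu^2$. Integrating over $z\le B$, and using $\Phi(B)\ge A^{1/2}\log^{3/2}n=nu^{3/4}$, we get

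$$\varepsilon_n\le Cnu^{4/3}/\Phi(B)\le Cu^{7/12}\to0 .$$

Finally, (9) and $\int_0^1m<\infty$ give $\|\mu_{F''}\|^2\le\|f\|_\infty\|\mu_{\Omega_J}\|_1\le Cu^2$. This proves (15).

*Step 3: the faces.* Put $F_k(s,T)=\Omega_{\{k\}}\cap\{s\le ny_k<T\}$. The probability that some observation has $nX_{ik}<s$ is at most $Cs$. For each fixed $s>0$, with $C$ independent of $s$,

$$\|\mu_{F_k(0,s)}\|^2\le Cs^{2\kappa}b_n+o(V_n),\qquad \mathbb E\|\Delta_{F_k(s,\infty)}\|^2\le Cs^{2\kappa-1}a_n+o(V_n).\tag{16}$$

Indeed, let $v=\min\{1,s/(nh_k)\}$. By (8), the first left-hand side is at most $Ch_kv^{2\kappa}/\log(e/v)$. By (13) and (7), the second is at most

$$CV_nh_k^{1/2}\int_v^1\Psi\le CV_nh_k^{1/2}v^{2\kappa-1}\log^{-q}(e/v).$$

If $h_k>n^{-3/4}$, then $\log(e/v)\asymp\log n$, and (16) follows from $h_k\le u$. If $h_k\le n^{-3/4}$, both bounds are $O(n^{-1/8}V_n)$, because $V_n\ge n^{-1}h_k^{-1/2}$.

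Combining (15) and (16), we obtain

$$\Big\|\sum_{J\ne\emptyset}\Delta_{\Omega_J}\Big\|^2=O_P\big(a_n+b_n+u^21_{\{\kappa=0\}}\big)+o_P(V_n).\tag{17}$$

With (14), this proves $\mathrm{ISE}=O_P(R_n)$.

*Step 4: the lower bound.* We may assume that $h_1=u$ and that the ratio of each of the four terms to $R_n$ converges. If $V_n/R_n\to1$, then (14) and (17) give $\mathrm{ISE}/V_n\to\nu$. If $\bar h^2\asymp R_n$, then $n\bar h^2\ge c/H\to\infty$ and (11) applies. Otherwise $u>n^{-3/4}$ by (12). It then suffices to prove that $\mathrm{ISE}\gtrsim_Pa_n$, and that $\mathrm{ISE}\gtrsim_Pb_n$ when $\kappa=0$.

For the first bound, fix $T>0$ and condition on the set of indices $i$ with $nX_{i1}<T$. This set is empty with probability tending to $e^{-Tf_1(0)}$. Otherwise, let $i$ be its smallest element. Write $\widehat f_n-f=\xi_{\mathbf X_i}/n+G$, where $G$ is conditionally independent of $\mathbf X_i$.

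The conditional law of $(nX_{i1},X_{i2},\dots,X_{id})$ converges in total variation to that of $(\tau,\mathbf X')$. Here $\tau$ is uniform on $(0,T)$, and $\mathbf X'$ is independent of $\tau$ with density $f(0,\cdot)/f_1(0)$. By (6), (7) and (9),

$$\frac{\|\xi_{\mathbf X_i}\|}{n\sqrt{a_n^*}}\ \Longrightarrow\ W_T=\tau^{\kappa-1}\prod_{j\ge2}(4\pi X_j')^{-1/4},$$

and $W_T$ has no atoms. Since $\mathrm{ISE}^{1/2}\ge\big|\,\|\xi_{\mathbf X_i}\|/n-\|G\|\,\big|$,

$$\limsup_n\mathbb P(\mathrm{ISE}\le\varepsilon^2a_n^*)\le e^{-Tf_1(0)}+\sup_z\mathbb P(|W_T-z|\le\varepsilon).$$

Letting $\varepsilon\to0$ and then $T\to\infty$ proves the first bound.

For the second, let $\kappa=0$. By (a2), there are $c'>0$ and a compact cube $Q\subset(0,\infty)^{d-1}$ such that $f\ge c'$ on $[0,c']\times Q$. Put $Q_n=(0,\varepsilon u/\log n)\times Q$. Let $\widetilde f_n$ be (2) with the terms having $nX_{i1}<\varepsilon$ deleted. It equals $\widehat f_n$ with probability at least $1-C\varepsilon$. For $\mathbf x\in Q_n$, $t=x_1/u$ and large $n$,

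$$\mathbb E\widetilde f_n(\mathbf x)\le C\int_{\varepsilon/(nu)}^\infty g_t\le Ct\log(enu/\varepsilon)\le C\varepsilon .$$

By Markov's inequality, $\int_{Q_n}\widehat f_n\le c'|Q_n|/2$ with probability at least $1-C\varepsilon$. On that event, the Cauchy–Schwarz inequality gives $\mathrm{ISE}\ge c'^2|Q_n|/4\ge c\,\varepsilon b_n$. ∎

**Proof of Proposition 3.** (i) Step 1 holds for every $\kappa$. Steps 2 and 3 use only the upper bounds in (7) and (8). For $\kappa\ge\kappa_d$, these bounds hold with $\kappa_d$ in place of $\kappa$. So (17) holds with $a_n$ and $b_n$ computed at $\kappa_d$. For $u\asymp n^{-2/(d+4)}$, we then have

$$b_n/V_n\le a_n/V_n=u^{3/2-2\kappa_d}n^{1-2\kappa_d}/\log n\asymp1/\log n.$$

The result follows from (10) and (14).

(ii) If $\kappa>0$, then $r_n$ decays polynomially. Fix $\delta>0$ with $r_n=o(n^{-2\delta})$. Along subsequences with $u>n^{-\delta}$, the lower bound follows from (11). We may therefore assume (a3) and minimize $R_n$. Note that $H\le u^{\ell/2}\bar h^{(d-\ell)/2}$. Let $r_n$ first denote (4), without the exceptions.

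Suppose that $\ell<3-4\kappa$. Define $u_0$ by $u_0^{3/2-2\kappa}=n^{2\kappa-1}\log^qn$. Since $1+z^{3/2-2\kappa}\ge z^{\ell/2}$ for all $z>0$,

$$V_n+a_n=\frac{1+(u/u_0)^{3/2-2\kappa}}{nH}\ge\frac1{nu_0^{\ell/2}\,\bar h^{(d-\ell)/2}}.$$

Hence $R_n\ge(nu_0^{\ell/2})^{-4/(d-\ell+4)}=r_n$. The condition $\kappa<\kappa_d$ gives $u_0=o(n^{-2/(d+4)})$, and so $n^{4/(d+4)}r_n\to\infty$. The choice $h_k=u_0$ for $k\le\ell$ and $h_j=r_n^{1/2}$ for $j>\ell$ gives $\bar h^2+V_n+a_n=O(r_n)$.

Suppose that $\ell\ge3-4\kappa$. Since $u\le\bar h$,

$$a_n\ge\bar h^{(3-4\kappa-d)/2}\,n^{-2\kappa}\log^{-q}n,$$

and hence $R_n\ge r_n$. The condition $\kappa<\kappa_d$ is equivalent to $8\kappa/(d+1+4\kappa)<4/(d+4)$, so again $n^{4/(d+4)}r_n\to\infty$. The choice $h_j=r_n^{1/2}$ for all $j$ gives $\bar h^2+V_n+a_n=O(r_n)$.

If $\kappa>0$, we are done, because $b_n\le a_n$. If $\kappa=0$, it remains to account for $b_n=u/\log n$.

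- If $\ell\le2$ and $d\ge2$, then $u_0/\log n=n^{-2/3}\log n=o(r_n)$.
- If $\ell\ge3$ and $d\ge5$, then $r_n^{1/2}/\log n\le r_n$.
- If $\ell=3$ and $d\le4$, take $h_1=h_2=h_3=\log^{-3}n$ instead. This leaves $a_n$ unchanged and makes $b_n=o(r_n)$.
- If $d=1$, then $b_n+V_n\ge c\,n^{-2/3}\log^{-1/3}n$. The sum $R_n$ has this order at $u=(n^{-1}\log n)^{2/3}$.
- If $d=\ell=4$, then $b_n+a_n\ge u/\log n+u^{-1/2}/\log^3n\ge c\log^{-7/3}n$. The sum $R_n$ has this order when all $h_j=\log^{-4/3}n$. ∎

**Proof of Proposition 4.** In each case $u>n^{-3/4}$ eventually, by (12).

(i) Let $F_T=\bigcup_{k\le\ell}F_k(0,T)$. By (14)–(16),

$$\widehat f_n-f=\frac1n\sum_i\xi_{\mathbf X_i}1_{F_T}(\mathbf X_i)+\sum_{k\le\ell}\Delta_{F_k(T,\infty)}+o_P(a_n^{1/2})\quad\text{in }L^2.$$

The second sum has mean squared norm at most $\{CT^{2\kappa-1}+o(1)\}a_n$. In the squared norm of the first, the off-diagonal terms are nonnegative, and their total mean is at most $\|\mu_{F_T}\|^2=o(a_n)$.

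The diagonal part, divided by $a_n^*$, is $\sum_iY(\mathbf X_i)1_{F_T}(\mathbf X_i)/(n^2Ha_n^*)$. By (6), (7) and dominated convergence, its Laplace transform tends to

$$\exp\Big[-\sum_{k\le\ell}\int_{\{x_k=0\}}f(\mathbf x)\int_0^T\Big\{1-\exp\Big(-\lambda s^{-1/\gamma}\prod_{j\ne k}(4\pi x_j)^{-1/2}\Big)\Big\}\,ds\prod_{j\ne k}dx_j\Big].$$

Let $T\to\infty$ and use $\int_0^\infty(1-e^{-zs^{-1/\gamma}})\,ds=\Gamma(1-\gamma)z^\gamma$. The form for $\kappa=0$ follows from $\mathbb Ee^{-\lambda/N^2}=e^{-\sqrt{2\lambda}}$.

(ii) Here $a_n=o(b_n)$. By (14) and (16), outside an event of probability at most $Cs$,

$$\widehat f_n-f=-\mu_{F_1(0,s)}+o_P(b_n^{1/2}).$$

With $v=s/(nu)$, we have $\mu_{F_1(0,s)}(ut)=\{f(0)+o(1)\}v^t/\Gamma(1+t)$, uniformly in $t>0$. Its squared norm is asymptotic to $f(0)^2u/\{2\log(nu)\}$, whatever $s$. Let $s\to0$.

(iii) Here $a_n=b_n$. By (14) and (16), we may replace $\widehat f_n-f$ by $\Delta_{F_1(s,T)}$. The error, divided by $a_n^{1/2}$, tends to zero in probability as $n\to\infty$ and then $s\to0$, $T\to\infty$.

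At $x=ut$ with $t\ge\kappa$, the ratio $\xi_{r/n}/\xi_{1/n}$ equals $r^{t-1}e^{(1-r)/(nu)}$. For any $\varepsilon>0$, the values $t\notin[\kappa,\kappa+\varepsilon]$ contribute a negligible part of either squared norm, as in (7). Hence, uniformly in $r\in[s,T]$,

$$\|\xi_{r/n}-r^{\kappa-1}\xi_{1/n}\|=o(\|\xi_{1/n}\|).$$

The number of observations in $F_1(s,T)$ has bounded mean. It follows that $\Delta_{F_1(s,T)}=Z_n\,\xi_{1/n}/n+o_P(a_n^{1/2})$, where $Z_n$ is the centred sum of the variables $(nX_i)^{\kappa-1}1_{\{s\le nX_i<T\}}$.

The characteristic function of $Z_n$ converges to the stated one, with the integral restricted to $[s,T]$. Since $\|\xi_{1/n}\|^2/n^2\sim a_n^*$, letting $s\to0$ and $T\to\infty$ completes the proof. ∎

**Proof of Proposition 5.** By (5), $\widehat h_{im}\ge\beta_m/\alpha$ for all $i$ and $m$. With probability tending to one, all coordinates of all observations exceed $n^{-2}$. We work on this event.

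Let $d=1$. For $0<t\le1$, we have $vg_t(v)\le2t$. Hence, for $x\le\beta_1/\alpha$,

$$\widehat f_n^B(x)\le\frac{2\alpha x}{\beta_1}\cdot\frac1n\sum_iX_i^{-1}.$$

The last average is $O_P(\log n)$, since $\mathbb E[X_1^{-1};X_1>n^{-2}]\le C\log n$. For small $\varepsilon$ and with probability close to one, we therefore have $\widehat f_n^B\le f(0)/4$ on $[0,\varepsilon/(\alpha\log n)]$. Since $f\ge f(0)/2$ there for large $n$, the first bound follows.

Let $d\ge2$, and take $Q$ as in Step 4. For large $T$ and with probability close to one, some $\mathbf X_i$ lies in $[1/(Tn),T/n]\times Q$, and some $\mathbf X_{j_0}$ lies in a fixed compact subset of the open orthant. Put $\Pi_j=\prod_m(C_{ijm}/\beta_m)$. Each factor is at least one, and $\Pi_{j_0}$ is bounded by a constant $K$. If $\Pi_j>2K$, then

$$\omega_{ij}\Pi_j\le\frac{\omega_{ij}}{\omega_{ij_0}}\,\Pi_j\le Cn^{2\ell}2^{-\alpha}.$$

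Thus $\sum_j\omega_{ij}\Pi_j\le2K+o(1)$, and $\widehat h_{im}\asymp1/\alpha$ for all $m$.

Let $\xi$ be the kernel attached to this observation. By (6), (7), (9) and the bound $m(v)\le C/v$ for $v\le1$,

$$\|\xi\|^2/n^2\ge c_T\,\alpha^{(d-3)/2}/\log^3n,\qquad\|\xi\|_1/n\le C_T/\alpha .$$

Since $\widehat f_n^B\ge\xi/n$,

$$\|\widehat f_n^B-f\|^2\ge\int(\xi/n-\|f\|_\infty)_+^2\ge\|\xi\|^2/n^2-2\|f\|_\infty\|\xi\|_1/n .$$

The last term is negligible, because $d\ge2$ and $\alpha=n^\theta$. ∎

## References

[1] Somé, S.M., Kokonendji, C.C., Adjabi, S., Mamode Khan, N.A., Beddek, S. (2022). Multiple combined gamma kernel estimations for nonnegative data with Bayesian adaptive bandwidths. arXiv:2202.09314.

[2] Chen, S.X. (2000). Probability density function estimation using gamma kernels. *Ann. Inst. Statist. Math.* 52, 471–480.

[3] Bouezmarni, T., Rombouts, J.V.K. (2010). Nonparametric density estimation for multivariate bounded data. *J. Statist. Plann. Inference* 140, 139–152.

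[4] Zhang, S. (2010). A note on the performance of the gamma kernel estimators at the boundary. *Statist. Probab. Lett.* 80, 548–557.

[5] Malec, P., Schienle, M. (2014). Nonparametric kernel density estimation near the boundary. *Comput. Statist. Data Anal.* 72, 57–76.

[6] Hirukawa, M., Sakudo, M. (2015). Family of the generalised gamma kernels: a generator of asymmetric kernels for nonnegative data. *J. Nonparametr. Stat.* 27, 41–63.

[7] Bertin, K., Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *J. Statist. Plann. Inference* 141, 2287–2297.

[8] Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

[9] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

[10] LePage, R., Woodroofe, M., Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* 9, 624–632.

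[11] Embrechts, P., Goldie, C.M. (1980). On closure and factorization properties of subexponential and related distributions. *J. Austral. Math. Soc. Ser. A* 29, 243–256.

[12] Somé, S.M., Kokonendji, C.C. (2022). Bayesian selector of adaptive bandwidth for multivariate gamma kernel estimator on $[0,\infty)^d$. *J. Appl. Stat.* 49, 1692–1713.
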